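\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{LL}{Lemma}
\newtheorem{TT}{Theorem}
\newtheorem{PP}{Proposition}
\newtheorem{RR}{Remark}
\newcommand{\eof}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\RGV}{R_{\mathrm{GV}}}

\begin{document}

\title{\Large\bf A short proof that the $q$-ary Gilbert--Varshamov bound can be improved for all large integers $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
For an integer $q\ge2$ and a real number $\delta\in(0,1)$, let $R_q(\delta)$ be the largest asymptotic rate of $q$-ary codes with relative distance $\delta$. In 2024, Liang proved that
\[
R_q(\delta)>1-\delta-C\,\frac{\log\log q}{q^{1/6}}
\]
for all $q\ge3$, with an effectively computable absolute constant $C$. For fixed $\delta$ and large $q$, this exceeds the Gilbert--Varshamov bound. That proof uses geometry of numbers, infinite class field towers, and primes in short intervals of an arithmetic progression.

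We give a short proof of the theorem, with $\log\log q$ replaced by $1/\log q$. The codes are built from power series over $\mathbb F_{\ell^2}$ obtained by repeatedly solving $y=y^{\ell^2}+sx^\ell$. Their distance is bounded by taking a norm, and their dimension by differentiating this equation and applying linear algebra. We use no class field theory, modular curves, genus computation, or Riemann--Roch theorem. Apart from basic algebra, the proof quotes only Ingham's theorem, in effective form, that there is a prime between any two large consecutive cubes.
\end{abstract}

\section{Introduction}

A $q$-ary code of length $n$ is a nonempty set of words of length $n$ over an alphabet of $q\ge2$ symbols. Let $\alpha_q(n,d)$ be the largest size of such a code in which distinct words differ in at least $d$ positions. The asymptotic rate function is
\[
R_q(\delta)=\limsup_{n\to\infty}\frac1n\log_q\alpha_q(n,\delta n),\qquad 0<\delta<1 .
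\]
In the 1950s, Gilbert \cite{Gil} and Varshamov \cite{Var} showed that, for $0<\delta<1-q^{-1}$, it is at least
\[
\RGV(\delta,q)=1-\delta\log_q(q-1)+\delta\log_q\delta+(1-\delta)\log_q(1-\delta).
\]
For fixed $\delta$, this falls short of the Singleton upper bound $1-\delta$ by an amount of order $1/\log q$.

In 1982, Tsfasman, Vladut, and Zink \cite{TVZ} applied Goppa's construction \cite{Gop} to modular curves. Their work and that of Ihara \cite{Iha} give
\begin{equation}
R_{\ell^2}(\delta)\ge1-\delta-\frac1{\ell-1}
\label{eq:tvz}
\end{equation}
for every prime power $\ell$. In 1995, Garcia and Stichtenoth \cite{GS95} obtained (\ref{eq:tvz}) from an explicit tower of function fields. Simpler treatments followed \cite{GSR,GS05}; see the survey \cite{Bee}. These proofs control the ramification in a tower, bound the genus by the Hurwitz formula, and then obtain the dimension of the codes from the Riemann--Roch theorem. In 1985, Zinoviev and Litsyn \cite{ZL} changed the alphabet of algebraic geometry codes to beat $\RGV(\delta,q)$ at a suitable $\delta$ for each $q\ge46$.

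In 2024, Liang \cite[Theorem~1]{Lia} proved that
\begin{equation}
R_q(\delta)>1-\delta-C\,\frac{\log\log q}{q^{1/6}}
\label{eq:liang}
\end{equation}
for all integers $q\ge3$ and all $0<\delta<1$, with an effectively computable absolute constant $C$. The proof applies Lenstra's number field codes \cite{Len} to class field towers, which are infinite by a Golod--Shafarevich criterion. It also needs many primes $p\equiv3\pmod4$ whose squares lie just below $q$.

One can instead deduce (\ref{eq:liang}) from (\ref{eq:tvz}) by choosing a single prime $\ell$ whose square lies just below $q$. We claim no novelty for this reduction, which leaves the whole construction of the codes inside (\ref{eq:tvz}). The contribution of this paper is a short direct construction of the required codes, which assumes neither (\ref{eq:tvz}) nor the theory of curves behind it.

\subsection{Main results}

We prove Liang's theorem in the following slightly stronger form.

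\begin{TT}\label{th:main}
There is an effectively computable absolute constant $C>0$ such that, for every integer $q\ge2$ and every $\delta\in(0,1)$,
\begin{equation}
R_q(\delta)>1-\delta-\frac{C}{q^{1/6}\log q}.
\label{eq:main}
\end{equation}
\end{TT}

Since $1/\log q<10\log\log q$ for $q\ge3$, this implies (\ref{eq:liang}). In particular, given $\varepsilon\in(0,\frac12)$, we have $R_q(\delta)>\RGV(\delta,q)$ for all $\delta\in[\varepsilon,1-\varepsilon]$ once $q$ is large enough. The only number-theoretic input to Theorem~\ref{th:main} is the existence of a prime between large consecutive cubes \cite{Ing,Dud}.

Quoting other results on gaps between primes \cite{Nag,BHP}, we also recover Theorems~2 and~3 of \cite{Lia}. They are proved there with $q>\exp(29)$ and with $1/6$ in place of our $q\ge900$ and $19/80$.

\begin{TT}\label{th:half}
For every integer $q\ge900$, we have $R_q(1/2)>\RGV(1/2,q)$.
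\end{TT}

\begin{TT}\label{th:eta}
For every $\delta\in(0,1)$, the exponent
\[
\eta(\delta)=\liminf_{q\to\infty}\frac{-\log\bigl(1-\delta-R_q(\delta)\bigr)}{\log q}
\]
satisfies $19/80\le\eta(\delta)\le1$.
\end{TT}

Several ingredients of the construction have earlier sources. Evaluating algebraic functions is Goppa's idea, and a norm is used to count zeros in \cite{Len,Lia}. Our recursion is a variant of the torsion equations of a Drinfeld module of rank two. Such equations underlie the towers of Garcia and Stichtenoth \cite{Elk}, and we do not claim that the resulting fields are new. Lemma~\ref{lem:deriv} was suggested by Fontaine's ramification bound for finite flat group schemes \cite{Fon}, which does not depend on their rank. The decomposition of a power series in Lemma~\ref{lem:sect} is familiar from Christol's theorem \cite{Chr}, and its relation to Hasse derivatives is known; see, for example, \cite{Jeo,PS}. None of these results is assumed below.

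Section~\ref{sec:codes} defines the codes and bounds their distance, and Section~\ref{sec:dim} bounds their dimension. Section~\ref{sec:rate} records the resulting bound on the rate function. Theorem~\ref{th:main} is proved in Section~\ref{sec:main}, and Theorems~\ref{th:half} and~\ref{th:eta} in Section~\ref{sec:other}.

\section{Codes from algebraic power series}\label{sec:codes}

Fix a prime power $\ell$ and an integer $m\ge1$, and put
\[
F=\mathbb F_{\ell^2},\qquad \kappa=\frac1{\ell-1}.
\]
For each power series $x\in F[[s]]$, the equation
\begin{equation}
y=y^{\ell^2}+sx^\ell
\label{eq:rec}
\end{equation}
has $\ell^2$ distinct roots $y$ in $F[[s]]$, namely
\[
y=a+\sum_{k\ge0}(sx^\ell)^{\ell^{2k}},\qquad a\in F .
\]
Let $Y_0=\{1\}$. For $1\le i\le m$, let $Y_i$ be the set of all roots of (\ref{eq:rec}) with $x\in Y_{i-1}$. Define the ring
\[
B=F[s,Y_1,\dots,Y_m]\subseteq F[[s]],
\]
let $L$ be its field of fractions, and put $n=[L:F(s)]$.

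Equation (\ref{eq:rec}) is monic and separable in $y$. Hence $B$ is integral over $F[s]$, and $L/F(s)$ is finite and separable. By induction on $i$, every $F(s)$-embedding of $L$ into an algebraic closure of $L$ maps $Y_i$ into itself. Thus $L/F(s)$ is Galois, and its Galois group $G$, of order $n$, preserves $B$ and each $Y_i$. For $0\ne f\in B$, the norm
\[
N(f)=\prod_{\sigma\in G}\sigma f
\]
is a nonzero element of $F(s)$ that is integral over $F[s]$. It is therefore a nonzero polynomial in $s$.

A valuation extends to any finite extension field \cite[Chapter~II, \S8]{Neu}. So we may fix an extension $\deg:L\to\mathbb R\cup\{-\infty\}$ of the usual degree on $F(s)$ such that
\[
\deg(fg)=\deg f+\deg g,\qquad \deg(f+g)\le\max(\deg f,\deg g).
\]
As for any valuation, the inequality is an equality when $\deg f\ne\deg g$. Define the \emph{height} of $f\in B$ by
\[
h(f)=\max_{\sigma\in G}\deg(\sigma f).
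\]
It agrees with the degree on $F[s]$, and for $k\ge1$ it satisfies
\[
h(f+g)\le\max(h(f),h(g)),\quad h(fg)\le h(f)+h(g),\quad h(f^k)=k\,h(f).
\]
In particular, for every real $r$, the set
\[
B_r=\{f\in B\mid h(f)\le r\}
\]
is a vector space over $F$.

\begin{LL}\label{lem:deg}
Every $y\in Y_0\cup\dots\cup Y_m$ has $h(y)<\kappa/\ell$. Moreover, $n\ge\ell^{m+1}$.
\end{LL}

{\em Proof:}
Suppose that $\deg x\ge0$ in (\ref{eq:rec}). Then $y-y^{\ell^2}$ has positive degree $1+\ell\deg x$. This forces $\deg y>0$, and hence $\ell^2\deg y=1+\ell\deg x$. By induction, for $i\ge1$ every element of $Y_i$ has degree
\[
d_i=\frac1{\ell^2}+\dots+\frac1{\ell^{i+1}}<\frac\kappa\ell .
\]
Since $G$ preserves $Y_i$ and $h(1)=0$, the first assertion follows. For $y\in Y_m$, the number $nd_m=\deg N(y)$ is an integer. In lowest terms $d_m$ has denominator $\ell^{m+1}$, so $\ell^{m+1}$ divides $n$.
\eof

The codeword of $f\in B$ is the list of constant terms of its conjugates:
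\[
\psi(f)=\bigl((\sigma f)(0)\bigr)_{\sigma\in G}\in F^n .
\]

\begin{PP}\label{prop:dist}
Let $0<\delta<1$. The $F$-linear map $\psi$ is injective on $B_{1-\delta}$, and the code $\psi(B_{1-\delta})$ has minimum distance at least $\delta n$.
\end{PP}

{\em Proof:}
Let $0\ne f\in B_{1-\delta}$, and suppose that $\psi(f)$ has $t$ zero coordinates. Then $t$ of the power series $\sigma f$ are divisible by $s$, so $s^t$ divides the nonzero polynomial $N(f)$. Hence
\[
t\le\deg N(f)\le n\,h(f)\le(1-\delta)n .
\]
Thus $\psi(f)$ has at least $\delta n>0$ nonzero coordinates.
\eof

For example, if $m=1$ and $y\in Y_1$, then $s=y-y^{\ell^2}$ and $B=F[y]$. In this case we obtain Reed--Solomon codes of length $\ell^2$.

\section{Hasse derivatives and the dimension of the codes}\label{sec:dim}

We must show that $B_r$ is large. It is easy to write down many elements of large height. We turn them into elements of small height by taking a derivative that is a $P$-th power, for a large power $P$ of $\ell$, and extracting the $P$-th root.

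\subsection{Heights of derivatives}

The Hasse derivatives $D_jf\in F[[s]]$ of $f\in F[[s]]$ are defined by
\[
f(s+z)=\sum_{j\ge0}(D_jf)\,z^j\qquad\text{in }F[[s,z]].
\]
They are $F$-linear and satisfy $D_0f=f$ and the product rule $D_j(fg)=\sum_{i=0}^j(D_if)(D_{j-i}g)$.

\begin{LL}\label{lem:deriv}
For each $f\in B$ there is a constant $c_f\ge0$ such that, for all $j\ge0$,
\[
D_jf\in B\qquad\text{and}\qquad h(D_jf)\le2\kappa j+c_f .
\]
\end{LL}

{\em Proof:}
By the product rule, the elements $f$ with this property form a ring, and this ring contains $F$ and $s$. It therefore suffices to prove that
\begin{equation}
D_jy\in B\qquad\text{and}\qquad h(D_jy)\le(2j-1)\kappa
\label{eq:ind}
\end{equation}
for all $j\ge1$ and $y\in Y_0\cup\dots\cup Y_m$. We use induction on $j$, for all such $y$ at once.

The case $y=1$ is trivial, so let $y\in Y_i$ satisfy (\ref{eq:rec}) with $x\in Y_{i-1}$. Replace $s$ by $s+z$ in (\ref{eq:rec}) and compare the coefficients of $z^j$. Since taking $\ell$-th powers is additive, we get
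\[
D_jy=(D_{j/\ell^2}\,y)^{\ell^2}+s\,(D_{j/\ell}\,x)^\ell+(D_{(j-1)/\ell}\,x)^\ell ,
\]
where a term is omitted if its index is not an integer.

For $j=1$ this reads $D_1y=x^\ell$, and (\ref{eq:ind}) follows from Lemma~\ref{lem:deg}. For $j\ge2$, every index occurring on the right lies between $1$ and $j-1$. By induction, the three terms lie in $B$ and have heights at most
\[
(2j-\ell^2)\kappa,\qquad 1+(2j-\ell)\kappa=(2j-1)\kappa,\qquad (2j-2-\ell)\kappa,
\]
respectively. This proves (\ref{eq:ind}).
\eof

The slope $2\kappa$ does not depend on $m$. We shall need no control of the constants $c_f$, because taking $P$-th roots divides them by $P$.

\subsection{Extraction of roots}

Let $P>1$ be a power of $\ell^2$, so that $a^P=a$ for all $a\in F$. Sorting exponents by their residues modulo $P$, we can write each $f=\sum_i a_is^i\in F[[s]]$ uniquely as
\begin{equation}
f=\sum_{j=0}^{P-1}s^jf_j^P\qquad\text{with }f_j\in F[[s]].
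\label{eq:sect}
\end{equation}
Explicitly, $f_j=\sum_i a_{iP+j}s^i$, so the maps $f\mapsto f_j$ are $F$-linear.

\begin{LL}\label{lem:sect}
Let $f\in B$ and $0\le j<P$. Then $f_j\in B$. If $f_i=0$ for all $j<i<P$, then $f_j^P=D_jf$.
\end{LL}

{\em Proof:}
Let $B^{(k)}=\{g^{\ell^k}\mid g\in B\}$, which is a subring of $B$ containing $F$. Equation (\ref{eq:rec}) says that $y=(y^\ell)^\ell+sx^\ell$, so $B=B^{(1)}[s]$. Taking $\ell^k$-th powers gives $B^{(k)}\subseteq B^{(k+1)}[s]$, and hence $B=B^{(k)}[s]$ for every $k$. Choose $k$ with $\ell^k=P$. Since $s^P\in B^{(k)}$, the element $f$ has an expression (\ref{eq:sect}) with all $f_j\in B$. The first assertion follows by uniqueness.

For the second, note that $f_i(s+z)^P\equiv f_i(s)^P\pmod{z^P}$. Therefore
\[
f(s+z)\equiv\sum_{i=0}^{j}(s+z)^if_i(s)^P\pmod{z^P},
\]
and the coefficient of $z^j$ on the right is $f_j^P$.
\eof

\begin{PP}\label{prop:dim}
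For every real $r$, we have $\dim_FB_r\ge(r-2\kappa)n$.
\end{PP}

{\em Proof:}
We may assume that $r>2\kappa$. Fix $\theta$ with $0<\theta<r-2\kappa$. Since $B$ spans $L$ over $F(s)$, we can choose a basis $w_1,\dots,w_n\in B$ of $L/F(s)$. Let $c$ be the largest of the constants $c_{w_b}$ from Lemma~\ref{lem:deriv}. Now choose $P$ so large that
\[
\theta P+2\kappa P+c\le rP .
\]
Let $V\subseteq B$ be the $F$-span of the elements $s^aw_b$ with $0\le a<\theta P$ and $1\le b\le n$. They are linearly independent over $F$, so $\dim V\ge\theta Pn$. By the product rule and Lemma~\ref{lem:deriv},
\begin{equation}
h(D_jf)\le\theta P+2\kappa j+c\qquad(f\in V,\ 0\le j<P),
\label{eq:V}
\end{equation}
and the right-hand side is at most $rP$.

Consider the subspaces
\[
V_j=\{f\in V\mid f_i=0\text{ for all }j<i<P\},
\]
which form a chain $0=V_{-1}\subseteq V_0\subseteq\dots\subseteq V_{P-1}=V$. If $j\ge0$ and $f\in V_j$, then Lemma~\ref{lem:sect} gives $f_j\in B$ and $P\,h(f_j)=h(D_jf)\le rP$. So $f\mapsto f_j$ is a linear map from $V_j$ to $B_r$, and its kernel is $V_{j-1}$. Consequently
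\[
\theta Pn\le\dim V=\sum_{j=0}^{P-1}\dim(V_j/V_{j-1})\le P\dim B_r .
\]
Thus $\dim B_r\ge\theta n$. Finally, let $\theta$ tend to $r-2\kappa$.
\eof

\section{A general lower bound for the rate function}\label{sec:rate}

\begin{TT}\label{th:rate}
Let $\ell$ be a prime power and let $q\ge\ell^2$ be an integer. Then, for $0<\delta<1$,
\begin{equation}
R_q(\delta)\ \ge\ \Bigl(1-\delta-\frac2{\ell-1}\Bigr)\frac{\log(\ell^2)}{\log q}
\ \ge\ 1-\delta-\frac2{\ell-1}-\frac{\log(q/\ell^2)}{\log q}.
\label{eq:rate}
\end{equation}
\end{TT}

{\em Proof:}
Identify $F$ with a subset of an alphabet of size $q$. By Propositions~\ref{prop:dist} and~\ref{prop:dim}, the code $\psi(B_{1-\delta})$ shows that
\[
\alpha_q(n,\delta n)\ge(\ell^2)^{(1-\delta-2\kappa)n}.
\]
By Lemma~\ref{lem:deg}, $n\to\infty$ as $m\to\infty$. This gives the first inequality. The second holds because $1-\delta-2\kappa\le1$ and $\log(q/\ell^2)\ge0$.
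\eof

\begin{RR}\rm
Although we do not need it, the same argument gives the exact constant in (\ref{eq:tvz}). Define $V$ with $\theta=1$ and $P\ge nc$, and put $r_j=1+(2\kappa j+c)/P$. Then (\ref{eq:V}) yields $\sum_{j<P}\dim B_{r_j}\ge Pn$. The mean of the $r_j$ is at most $1+\kappa+1/n$, so some $r=r_j\ge1$ has $\dim B_r\ge(r-\kappa)n-1$.

Choose integers $e_\sigma\ge0$, for $\sigma\in G$, with sum $e=\lceil(r-1+\delta)n\rceil$. The $f\in B_r$ with $s^{e_\sigma}\mid\sigma f$ for all $\sigma$ form a subspace of codimension at most $e$, hence of dimension at least $(1-\delta-\kappa)n-2$. Encode such an $f$ by the coefficients of $s^{e_\sigma}$ in $\sigma f$. If $f\ne0$ and $t$ of these vanish, then $e+t\le\deg N(f)\le rn$, so $t\le(1-\delta)n$. Letting $m\to\infty$ proves (\ref{eq:tvz}).
\end{RR}

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

We use the following theorem of Ingham \cite{Ing}. Its effective form is supplied by Dudek \cite[Theorem~1.1]{Dud}, whose result allows $k_0=\lceil\exp(\exp(34))\rceil$.

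\begin{PP}\label{prop:cubes}
There is an effectively computable integer $k_0\ge2$ such that, for every integer $k\ge k_0$, there is a prime between $k^3$ and $(k+1)^3$.
\end{PP}

Put $q_0=(k_0+2)^6$, and suppose first that $q\ge q_0$. Let $u=q^{1/6}\ge4$ and $k=\lfloor u\rfloor-1\ge k_0$. Proposition~\ref{prop:cubes} gives a prime $\ell$ with
\[
(u-2)^3<k^3\le\ell-1\qquad\text{and}\qquad \ell<(k+1)^3\le\sqrt q .
\]
Since $u-2\ge u/2$ and $\log q=6\log u\le u^2$, we get
\[
\log\frac q{\ell^2}<6\log\frac u{u-2}\le\frac{12}{u-2}\le\frac{24}u,
\qquad
\frac2{\ell-1}<\frac{16}{u^3}\le\frac{16}{u\log q}.
\]
Theorem~\ref{th:rate} now gives
\[
R_q(\delta)>1-\delta-\frac{40}{q^{1/6}\log q}.
\]

Take $C=\max(40,\,q_0^{1/6}\log q_0)$. We have just proved (\ref{eq:main}) for $q\ge q_0$. For $2\le q<q_0$, its right-hand side is negative, so it holds as well.
\eof

\section{Proofs of Theorems~\ref{th:half} and~\ref{th:eta}}\label{sec:other}

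{\em Proof of Theorem~\ref{th:half}:}
Nagura \cite{Nag} proved that the interval $(u,6u/5)$ contains a prime for every $u\ge25$. For $q\ge900$, take $u=\frac56\sqrt q$. We obtain a prime $\ell\ge29$ with $\frac56\sqrt q<\ell<\sqrt q$. Since $(\log\ell)/(\ell-1)$ decreases with $\ell$, the first inequality in (\ref{eq:rate}) gives
\[
R_q(1/2)\log q\ge\log\ell-\frac{4\log\ell}{\ell-1}
>\frac{\log q}2-\log\frac65-\frac{\log29}7>\frac{\log q}2-0.67 .
\]
The theorem follows, because
\[
\RGV(1/2,q)\log q=\frac{\log q}2+\frac12\log\frac q{q-1}-\log2<\frac{\log q}2-0.69 .
\]
\eof

{\em Proof of Theorem~\ref{th:eta}:}
Baker, Harman, and Pintz \cite{BHP} proved that $[u-u^{21/40},u]$ contains a prime for all sufficiently large $u$. For $u=\sqrt q$, such a prime $\ell$ satisfies $\log(q/\ell^2)=O(q^{-19/80})$. Theorem~\ref{th:rate} then gives $1-\delta-R_q(\delta)\le O(q^{-19/80})$. On the other hand, the Plotkin bound \cite{Plo} states that $1-\delta-R_q(\delta)\ge\delta/(q-1)$ whenever $\delta<1-q^{-1}$. Together these give $19/80\le\eta(\delta)\le1$.
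\eof

\end{document}
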